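\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bE}{\bar{E}}
\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}

\title{Partial causal detectability and functional ODE estimators\\ for linear descriptor systems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

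\begin{abstract}
Jaiswal, Berger, and Tomar showed that a linear time-invariant descriptor system admits a functional ODE estimator if, and only if, it is partially causal detectable. We give a short proof in the same generality: the system may be rectangular, and its trajectories need only be locally integrable. Sufficiency follows by factoring out one subspace, which leaves a state space system, and necessity by evaluating the estimator on one family of exponential trajectories. No canonical form of a matrix pencil is used, and the only result taken from control theory is pole placement. Partial causality was originally defined in words; we work with a precise version and show that it leads to the original rank criterion for partial causal detectability.
\end{abstract}

\section{Introduction}

The object of this note is the linear time-invariant descriptor system
\begin{subequations}\label{dls}
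\begin{align}
E\dot x(t)&=Ax(t)+Bu(t),\\
y(t)&=Cx(t)+Du(t),\\
z(t)&=Kx(t),
\end{align}
\end{subequations}
with arbitrary matrices $E,A\in\R^{m\times n}$, $B\in\R^{m\times l}$, $C\in\R^{p\times n}$, $D\in\R^{p\times l}$, and $K\in\R^{r\times n}$. A solution is a locally integrable function $(x,u,y,z)$ on $\R$ for which $Ex$ is locally absolutely continuous and \eqref{dls} holds almost everywhere, with $E\dot x$ read as $\frac{d}{dt}(Ex)$. The signals $u$ and $y$ are known. One would like to recover $z$ asymptotically as the output of an ordinary differential equation (ODE)
\begin{equation}\label{est}
\dot w(t)=Nw(t)+Hv(t),\qquad \hat z(t)=Rw(t)+Mv(t),\qquad v:=\begin{bmatrix}u\\ y\end{bmatrix},
\end{equation}
of any finite order (zero is allowed), started at an arbitrary initial value.

For state space systems this problem goes back to Luenberger \cite{Lue64}. For descriptor systems with $K=I_n$, causal observability was studied by Hou and M\"uller \cite{HM99}, and the existence of ODE observers was characterized by Berger and Reis \cite{BR19}. For general $K$, Darouach \cite{Dar12} gave sufficient conditions based on partial impulse observability (see also \cite{JBT22}), and Berger \cite{Ber19} treated estimators that are themselves descriptor systems. Jaiswal, Berger, and Tomar \cite[Thm.~4.4]{JBT24} then proved that an estimator \eqref{est} exists exactly when \eqref{dls} is \emph{partially causal detectable} with respect to $K$. Their proof, the only one we know, combines a staircase form with the quasi-Kronecker form. It also relies on long rank computations for block matrices, on a description of partial detectability in Kronecker coordinates from \cite{JBT23}, and on an argument with oscillating inputs.

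Related existence problems have been solved by polynomial and rational matrix methods. Valcher and Willems \cite{VW99} did so in the behavioral setting. For state space systems with unknown inputs, Hautus \cite{Hau83} reduced the problem to a matrix equation over the proper stable rational functions. Di Loreto and \'Eb\'erard \cite{DE25} derived explicit conditions from this equation, using the Smith form and a solvability criterion over principal ideal domains; see \cite{Dar26} for recent rank tests.

Here we prove the theorem of \cite{JBT24} directly, without any of these tools. The proof rests on two observations about the limits $\V$ and $\W$ of the Wong sequences.
\begin{enumerate}
\item[(a)] Modulo $\W$, the semistate satisfies a state space equation with an algebraic constraint, and each solution of the homogeneous reduced equations comes from a solution of \eqref{dls}. An ordinary Luenberger observer therefore applies (Lemma~\ref{lem:red}).
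\item[(b)] The subspaces $\V$ and $\W$ yield explicit solutions proportional to $e^{\lambda t}$ whose measured amplitude tends to zero as $\lambda\to\infty$. The gain of \eqref{est} stays bounded in this limit, and this gives the necessary condition (Lemma~\ref{lem:exp}).
\end{enumerate}

The theorem, the subspace condition \eqref{G}, and the rank criterion of Corollary~\ref{cor:rank} are due to \cite{JBT24}, where the estimator is also completed by output injection. The ingredients of our argument are classical. Factoring out $\W$ is one step of the triangularization of a pencil \cite{VD79,BT12}, and it parallels the use of conditioned invariant subspaces in observer design \cite{TSH01}. The maps in Lemma~\ref{lem:wong} are familiar from \cite{BIT12,TSH01}. Testing properness on rational vectors at infinity is in the spirit of \cite{Hau83} and \cite[Lem.~13]{DE25}. Our contribution is the short route from these ingredients to the theorem.

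Section~\ref{sec:prelim} contains two standard lemmas. Section~\ref{sec:causal} establishes (a) and (b) and characterizes partial causal detectability. The main theorem is proved in Section~\ref{sec:est}, and the rank criterion is deduced from it. An example follows in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes.

As for notation, $A^{-1}\mathcal S$ is the preimage of a subspace $\mathcal S$ under a matrix $A$, and matrices may have no rows or no columns. A square matrix is Hurwitz if all its eigenvalues have negative real part. Identities between locally integrable functions hold almost everywhere, and $f\to0$ means that the essential supremum of $\|f\|$ over $[t,\infty)$ tends to zero as $t\to\infty$. Statement numbers for \cite{JBT24} refer to its arXiv version of May 2024.

\section{Preliminaries}\label{sec:prelim}

As in \cite{JBT24}, we merge the first two equations of \eqref{dls} into
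\begin{equation}\label{bar}
\tfrac{d}{dt}\bE x=\bA x+\bB v,\qquad
\bE=\begin{bmatrix}E\\0\end{bmatrix},\quad
\bA=\begin{bmatrix}A\\C\end{bmatrix},\quad
\bB=\begin{bmatrix}B&0\\D&-I_p\end{bmatrix}.
\end{equation}
We call $(x,v)$ a \emph{trajectory} if $(x,u,y,Kx)$ is a solution of \eqref{dls}.

\begin{definition}[\cite{JBT23,JBT24}]
System \eqref{dls} is \emph{partially detectable} with respect to $K$ if $Kx_1-Kx_2\to0$ for any two trajectories $(x_1,v)$ and $(x_2,v)$. By linearity, this means that $Kx\to0$ for every trajectory $(x,0)$.
\end{definition}

We use the (generalized) Wong sequences \cite{Won74,Ber19}
\[
\V^0=\R^n,\quad \V^{i+1}=\bA^{-1}(\bE\V^i+\im\bB),\qquad
\W^0=\{0\},\quad \W^{i+1}=\bE^{-1}(\bA\W^i).
\]
The first decreases, the second increases, and each is constant as soon as two consecutive terms agree. Hence $\V:=\V^n$ and $\W:=\W^n$ satisfy
\begin{equation}\label{fix}
\V=\bA^{-1}(\bE\V+\im\bB),\qquad \W=\bE^{-1}(\bA\W).
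\end{equation}

\begin{lemma}\label{lem:wong}
\begin{enumerate}
\item[(a)] There is a linear map $J:\W\to\W$ with $J^n=0$ and $\bE=\bA J$ on $\W$.
\item[(b)] There are linear maps $S:\V\to\V$ and $F:\V\to\R^{l+p}$ with $\bE S=\bA+\bB F$ on $\V$.
\item[(c)] Every trajectory satisfies $\bA x(t)+\bB v(t)\in\bE\V$ for almost all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a basis of $\W$ adapted to $\W^1\subseteq\dots\subseteq\W^n$. For a basis vector $a\in\W^{i+1}\setminus\W^i$, choose $Ja\in\W^i$ with $\bE a=\bA Ja$. Then $J\W^{i+1}\subseteq\W^i$ for all $i$, so $J^n=0$.

(b) Define $S$ and $F$ on a basis of $\V$, using $\bA\V\subseteq\bE\V+\im\bB$.

(c) If $x$ takes values in $\V^i$, then $\bE x$ and its derivative $\bA x+\bB v$ take values in $\bE\V^i$, and so $x$ takes values in $\V^{i+1}$. Induction up to $i=n$ gives the claim.
\end{proof}

The pole placement theorem \cite[Ch.~3]{TSH01} implies that for each observable pair $(A_1,A_2)$, with $A_1$ square, there is a matrix $L$ such that $A_1+LA_2$ is Hurwitz. For arbitrary pairs it takes the following form.

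\begin{lemma}\label{lem:inj}
For any $A_1\in\R^{q\times q}$ and $A_2\in\R^{k\times q}$ there is a matrix $L$ such that every solution of $\dot e=(A_1+LA_2)e$ is the sum of a function tending to zero and a solution of
\begin{equation}\label{hom}
\dot\zeta=A_1\zeta,\qquad A_2\zeta=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal N=\bigcap_{j\ge0}\ker A_2A_1^j$. The pair induced on $\R^q/\mathcal N$ is observable, so we can choose $L$ such that $N=A_1+LA_2$ induces a Hurwitz map on $\R^q/\mathcal N$. The spectral subspace of $N$ for the closed right half-plane then lies in $\mathcal N$, on which $N=A_1$ and $A_2=0$. Now split $e(0)$ into its components in this subspace and in the stable subspace of $N$.
\end{proof}

\section{Partial causality}\label{sec:causal}

In \cite[Def.~3.1]{JBT24}, partial causality is the requirement that each admissible input has a solution whose functional can be written without derivatives of that input. The expressions meant there are variation of constants formulas with a feedthrough term, and we build this into the definition. Corollary~\ref{cor:rank} will confirm that partial causal detectability, so defined, is described by the same rank conditions as in \cite{JBT24}.

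\begin{definition}\label{def:causal}
The triple $\{\bE,\bA,\bB\}$ is \emph{partially causal} with respect to $K$ if there are matrices $N,H,R,M$ with the following property. For every trajectory $(x,v)$ there are a trajectory $(\tilde x,v)$ and a vector $w_0$ such that
\[
K\tilde x(t)=Re^{Nt}w_0+\int_0^tRe^{N(t-\tau)}Hv(\tau)\,d\tau+Mv(t),
\]
that is, $K\tilde x$ is the output of \eqref{est} for \emph{some} initial value. No stability is required of $N$. If, in addition, \eqref{dls} is partially detectable with respect to $K$, then \eqref{dls} is \emph{partially causal detectable} with respect to $K$.
\end{definition}

Both directions of the main theorem pass through the inclusion
\begin{equation}\label{G}
\W\cap\bA^{-1}(\bE\V)\subseteq\ker K.
\end{equation}
The first lemma reduces \eqref{dls} to a state space system.

\begin{lemma}\label{lem:red}
There are matrices $T,A_1,A_2,B_1,B_2$, where $T$ has $q=n-\dim\W$ rows, with the following properties.
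\begin{enumerate}
\item[(a)] For every trajectory $(x,v)$, the function $\xi=Tx$ is locally absolutely continuous and
\begin{equation}\label{red}
\dot\xi=A_1\xi+B_1v,\qquad 0=A_2\xi+B_2v.
\end{equation}
\item[(b)] Every solution $\zeta$ of \eqref{hom} equals $Tx$ for some trajectory $(x,0)$.
\item[(c)] If \eqref{G} holds, then there are matrices $R,M$ such that $Kx=RTx+Mv$ for every trajectory $(x,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a matrix $\Pi$ with $\ker\Pi=\bA\W$. Then $\Pi\bA$ vanishes on $\W$, and $\ker\Pi\bE=\W$ by \eqref{fix}. After row operations on $\Pi$ we can therefore write
\begin{equation}\label{Pi}
\Pi\bE=\begin{bmatrix}T\\0\end{bmatrix},\qquad
\Pi\bA=\begin{bmatrix}A_1T\\A_2T\end{bmatrix},\qquad
\Pi\bB=\begin{bmatrix}B_1\\B_2\end{bmatrix},
\end{equation}
where $T$ has full row rank and $\ker T=\W$.

(a) Multiply \eqref{bar} by $\Pi$.

(b) Let $T^+$ be a right inverse of $T$ and put $x_0=T^+\zeta$. By \eqref{Pi} and \eqref{hom}, the smooth function $\bE\dot x_0-\bA x_0$ takes values in $\ker\Pi=\bA\W$. Applying a linear right inverse of $\bA:\W\to\bA\W$, we write it as $\bA g$ with $g$ smooth and $\W$-valued. The $\W$-valued function $h=\sum_{j=0}^{n-1}J^jg^{(j)}$ satisfies $J\dot h-h=-g$, and so
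\[
\bE\dot h-\bA h=\bA(J\dot h-h)=-\bA g .
\]
Hence $x=x_0+h$ satisfies $\bE\dot x=\bA x$ and $Tx=\zeta$.

(c) Consider the subspace $\mathcal Z=\{(a,\nu)\mid\bA a+\bB\nu\in\bE\V\}$ of $\R^n\times\R^{l+p}$. The kernel of the map $(a,\nu)\mapsto(Ta,\nu)$ on $\mathcal Z$ is $(\W\cap\bA^{-1}(\bE\V))\times\{0\}$. By \eqref{G}, the map $(a,\nu)\mapsto Ka$ vanishes on this kernel. It thus factors as $Ka=RTa+M\nu$ on $\mathcal Z$. All trajectories take values in $\mathcal Z$ by Lemma~\ref{lem:wong}(c).
\end{proof}

The second lemma shows that \eqref{G} is forced by a very weak form of estimation.

\begin{lemma}\label{lem:exp}
Suppose there is a system \eqref{est} which, for every trajectory $(x,v)$, has at least one solution with $\hat z-Kx\to0$. Then \eqref{G} holds.
\end{lemma}

\begin{proof}
Let $a\in\W$ and $b\in\V$ satisfy $\bA a=\bE b$. We must show that $Ka=0$. For real $\lambda>\max\{\|S\|,\|N\|\}$ put
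\[
a_\lambda=(I-\lambda J)^{-1}a=\sum_{j=0}^{n-1}\lambda^jJ^ja,\qquad b_\lambda=(\lambda I-S)^{-1}b .
\]
Parts (a) and (b) of Lemma~\ref{lem:wong} give
\[
(\lambda\bE-\bA)a_\lambda=-\bA a,\qquad (\lambda\bE-\bA)b_\lambda=\bE b+\bB Fb_\lambda .
\]
Adding these identities shows that
\[
x(t)=e^{\lambda t}(a_\lambda+b_\lambda),\qquad v(t)=e^{\lambda t}Fb_\lambda
\]
is a trajectory. For this $v$, every output of \eqref{est} has the form
\[
\hat z(t)=e^{\lambda t}G(\lambda)Fb_\lambda+Re^{Nt}c,\qquad G(\lambda):=R(\lambda I-N)^{-1}H+M,
\]
with a constant vector $c$. Take an output with $\hat z-Kx\to0$, multiply this difference by $e^{-\lambda t}$, and let $t\to\infty$. Since $\lambda>\|N\|$, we obtain
\[
Ka_\lambda=\big(G(\lambda)F-K\big)b_\lambda .
\]
As $\lambda\to\infty$, we have $G(\lambda)\to M$ and $b_\lambda\to0$. The left-hand side is thus a polynomial in $\lambda$ that tends to zero, so it vanishes identically. Its constant term is $Ka$.
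\end{proof}

\begin{theorem}\label{thm:geo}
System \eqref{dls} is partially causal detectable with respect to $K$ if, and only if, it is partially detectable with respect to $K$ and \eqref{G} holds.
\end{theorem}

\begin{proof}
($\Rightarrow$) Given a trajectory $(x,v)$, Definition~\ref{def:causal} provides a trajectory $(\tilde x,v)$ and an output $\hat z=K\tilde x$ of \eqref{est}. Partial detectability gives $\hat z-Kx\to0$, so Lemma~\ref{lem:exp} applies.

($\Leftarrow$) By Lemma~\ref{lem:red}(a) and (c), Definition~\ref{def:causal} is satisfied with $\tilde x=x$, $N=A_1$, $H=B_1$, and $w=Tx$.
\end{proof}

\section{Functional ODE estimator}\label{sec:est}

For every locally integrable $v$ and every initial value, \eqref{est} has a unique locally absolutely continuous solution $w$. So \cite[Def.~4.1]{JBT24} reads as follows.

\begin{definition}
System \eqref{est} is a \emph{functional ODE estimator} for \eqref{dls} if $\hat z-Kx\to0$ for every trajectory $(x,v)$ and every initial value $w(0)$.
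\end{definition}

\begin{theorem}[{\cite[Thm.~4.4]{JBT24}}]\label{thm:main}
For any system \eqref{dls}, the following are equivalent.
\begin{enumerate}
\item[(i)] The system is partially causal detectable with respect to $K$.
\item[(ii)] The system has a functional ODE estimator.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By Theorem~\ref{thm:geo}, \eqref{G} holds. Take the matrices of Lemma~\ref{lem:red}, including $R$ and $M$. Take $L$ from Lemma~\ref{lem:inj} and set
\begin{equation}\label{design}
N=A_1+LA_2,\qquad H=B_1+LB_2 .
\end{equation}
Let $(x,v)$ be a trajectory and let $w$ solve \eqref{est}. By \eqref{red}, $\xi=Tx$ satisfies $\dot\xi=N\xi+Hv$. Hence $e=w-\xi$ satisfies
\[
\dot e=Ne,\qquad \hat z-Kx=Re .
\]
By Lemma~\ref{lem:inj}, it remains to show that $R\zeta\to0$ for every solution $\zeta$ of \eqref{hom}. By Lemma~\ref{lem:red}(b), $\zeta=Tx'$ for a trajectory $(x',0)$. Lemma~\ref{lem:red}(c) gives $R\zeta=Kx'$, which tends to zero by partial detectability.

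(ii)$\Rightarrow$(i). For a trajectory $(x,0)$, the estimator has the solution $w=0$, $\hat z=0$. So $Kx\to0$, and the system is partially detectable. Lemma~\ref{lem:exp} gives \eqref{G}, and Theorem~\ref{thm:geo} gives (i).
\end{proof}

\begin{remark}\label{rem:order}
The estimator \eqref{design} has order $q=\rank\Pi\bE\le\rank E$. The proof shows that $Re^{Nt}\to0$, so $R$ vanishes on the spectral subspace of $N$ for the closed right half-plane. Discarding that component of $w$ leaves an estimator whose state matrix is Hurwitz.
\end{remark}

The proof of the main theorem is complete, and the rest of this section translates it into the rank criterion of \cite[Thm.~3.6]{JBT24}. Let $\mathcal F_{[X,Y]}$ be the matrix of $n\times n$ blocks with $X$ on the diagonal, $Y$ on the superdiagonal, and zeros elsewhere. Define
\[
\mathcal G(\lambda)=\begin{bmatrix}\lambda\bE-\bA&&&\\ \bE&\lambda\bE-\bA&&\\ &\ddots&\ddots&\\ &&\bE&\lambda\bE-\bA\end{bmatrix},
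\qquad
\mathcal H=\begin{bmatrix}\mathcal F_{[\mathscr E,\mathscr A]}&\mathcal A\\ 0&\mathcal C\\ 0&\mathcal F_{[\bE,\bA]}\end{bmatrix},
\]
where $\mathcal G(\lambda)$ has $n$ block columns, $\mathscr E=[E\ \ 0]$, and $\mathscr A=[A\ \ B]$. The matrix $\mathcal A$ has $n\times n$ blocks, all zero except for $A$ in the lower left corner. The matrices $\mathcal C=[C\ 0\ \cdots\ 0]$, $\mathcal K=[K\ 0\ \cdots\ 0]$, and $\mathcal K'=[0\ \cdots\ 0\ K]$ have $n$ blocks each.

\begin{corollary}\label{cor:rank}
Statements (i) and (ii) of Theorem~\ref{thm:main} hold if, and only if, both of the following conditions are satisfied:
\begin{align}
\rank\begin{bmatrix}\mathcal G(\lambda)\\ \mathcal K'\end{bmatrix}&=\rank\mathcal G(\lambda)\quad\text{for all }\lambda\in\mathbb C\text{ with }\operatorname{Re}\lambda\ge0,\label{R1}\\
\rank\begin{bmatrix}\mathcal H\\ [\,0\ \ \mathcal K\,]\end{bmatrix}&=\rank\mathcal H.\label{R2}
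\end{align}
\end{corollary}

\begin{proof}
Appending rows to a matrix preserves its rank exactly when these rows annihilate its kernel.

\emph{Step 1: \eqref{R2} is equivalent to \eqref{G}.} A vector $(b_0,u_0,\dots,b_{n-1},u_{n-1},a_n,\dots,a_1)$ lies in $\ker\mathcal H$ if, and only if, for $1\le i<n$,
\[
Eb_{i-1}+Ab_i+Bu_i=0,\qquad \bE b_{n-1}+\bA a_n=0,\qquad \bE a_{i+1}+\bA a_i=0,\qquad \bE a_1=0.
\]
Since $\im\bB=\im B\times\R^p$, we have $\V^{i+1}=A^{-1}(E\V^i+\im B)$. The first group of equations therefore allows precisely the vectors $b_{n-1}\in\V^{n-1}$, and the last two groups allow precisely the vectors $a_n\in\W$. So \eqref{R2} says that $\W\cap\bA^{-1}(\bE\V^{n-1})\subseteq\ker K$. If $\V^{n-1}=\V$, this is \eqref{G}. Otherwise the sequence $\V^i$ decreases strictly $n$ times, so $\bA^{-1}(\bE\V^{n-1})\subseteq\V^n=\{0\}$, and both conditions hold.

\emph{Step 2: (i) implies \eqref{R1} and \eqref{R2}.} Theorem~\ref{thm:geo} and Step~1 give \eqref{R2}. Comparing coefficients shows that $(c_1,\dots,c_n)\in\ker\mathcal G(\lambda)$ if, and only if,
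\begin{equation}\label{mode}
x(t)=e^{\lambda t}\sum_{j=0}^{n-1}\frac{t^j}{j!}\,c_{n-j}
\end{equation}
solves $\bE\dot x=\bA x$. Thus \eqref{R1} says that $Kx(0)=0$ for all complex solutions of the form \eqref{mode} with $\operatorname{Re}\lambda\ge0$. By time invariance, it equivalently says that $Kx=0$ for all these solutions. This follows from partial detectability, because a function of this form that tends to zero vanishes identically.

\emph{Step 3: \eqref{R1} and \eqref{R2} imply (ii).} By Step~1, \eqref{G} holds. As in the proof of Theorem~\ref{thm:main}, it suffices to show that $R\zeta\to0$ for the solutions $\zeta$ of \eqref{hom}. Each of them is a finite sum of complex solutions of \eqref{hom} of the form $e^{\lambda t}$ times a polynomial of degree less than $q\le n$, so we may assume that $\zeta$ has this form. The case $\operatorname{Re}\lambda<0$ is clear. Let $\operatorname{Re}\lambda\ge0$. The construction in Lemma~\ref{lem:red}(b) uses only constant linear maps and differentiation, so it yields a solution $x$ of the form \eqref{mode} with $Tx=\zeta$. Hence $R\zeta=Kx=0$ by \eqref{R1}.
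\end{proof}

\section{Numerical illustration}\label{sec:ex}

\begin{example}
Consider the system
\[
\dot x_1=x_2,\quad \dot x_2=u,\quad \dot x_3=x_4,\quad 0=x_1-x_3,\quad \dot x_5=x_5,\qquad y=x_1,\qquad z=x_4,
\]
and let $\mathbf e_1,\dots,\mathbf e_5$ be the unit vectors of $\R^5$. The semistate cannot be estimated in full, because $x_5$ is unstable and does not affect $y$. The system is partially detectable, since $y=0$ forces $z=0$. The Wong sequences give
\[
\V=\{x\mid x_1=x_3,\ x_2=x_4\},\qquad \W=\spn\{\mathbf e_3,\mathbf e_4\}.
\]
As $\bA^{-1}(\bE\V)\subseteq\V$ and $\V\cap\W=\{0\}$, condition \eqref{G} holds.

We may take for $\Pi$ the matrix that deletes the third and fourth equations. Then $\xi=(x_1,x_2,x_5)^\top$, and \eqref{red} becomes
\[
\dot\xi_1=\xi_2,\qquad \dot\xi_2=u,\qquad \dot\xi_3=\xi_3,\qquad 0=\xi_1-y,
\]
with $z=\xi_2$. We choose $L=(-2,-1,0)^\top$ and discard the third component as in Remark~\ref{rem:order}. This gives the estimator
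\[
\dot w_1=-2w_1+w_2+2y,\qquad \dot w_2=-w_1+u+y,\qquad \hat z=w_2,
\]
whose error dynamics have the double eigenvalue $-1$.

Now replace the constraint $0=x_1-x_3$ by $0=u-x_3$, so that $z=\dot u$. The system is still partially detectable. However, $\V=\R^5$, $\mathbf e_4\in\W$, $\bA\mathbf e_4=\bE\mathbf e_3$, and $K\mathbf e_4\neq0$. So \eqref{G} fails, and no functional ODE estimator exists.
\end{example}

\section{Conclusion}\label{sec:conc}

The equivalence of partial causal detectability and the existence of a functional ODE estimator follows from one quotient, one family of exponential trajectories, and pole placement. The same argument gives an explicit estimator of order at most $\rank E$ and recovers the rank criterion for partial causal detectability. We have not revisited the other results of \cite{JBT24}, such as the characterization by the Kalman decomposition, since the main theorem does not need them. Nor do we treat the question raised there about estimators with the additional property that $\hat z(0)=z(0)$ implies $\hat z=z$.

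\end{document}
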